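\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Goodness-of-fit testing with many estimated parameters: Sharp sample-size thresholds for the weighted bootstrap in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted bootstrap of Kojadinovic and Yan calibrates Cram\'er--von Mises tests without refitting the model. It is known to be valid when the number $p$ of parameters is fixed. We determine how fast $p$ may grow with the sample size $n$ in exponential families fitted by maximum likelihood, assuming that the standardized score has squared norm $O(p)$ and that the multipliers have a finite fourth moment. For continuous univariate data, the level tends to its nominal value uniformly over such families with at most $p$ parameters if and only if $n/p^{5/2}\to\infty$. In a fixed dimension $d$, for densities bounded above and below on a cube, the threshold is $p^{5/2}/(\log p)^{2(d-1)}$. When $n$ is of smaller order, the level can tend to one, even with the exact Fisher information, while the parametric bootstrap remains valid. Under a rate condition, we also find the effect of estimating the information by the sample covariance matrix of the scores: it makes the test conservative, by an amount governed by the counting function of a determinantal point process. For Neyman's cosine family, in the range $n\gg p^{3/2}(\log p)^{1/2}$, this gives the sharp threshold $p^{3/2}\log p$.
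\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ observations in $\Rset^d$ with empirical cumulative distribution function (c.d.f.) $F_n$. Suppose that a family $\{F_\theta:\theta\in\Rset^p\}$ has been fitted to them by the maximum likelihood estimator $\theta_n$. The fit is commonly judged through the process $\Fb_n=\sqrt n(F_n-F_{\theta_n})$ and one of the Cram\'er--von Mises statistics
\begin{equation}
\label{stats}
S_n=\int \Fb_n^2\,\dd F_{\theta_n},\qquad S_n^*=\int \Fb_n^2\,\dd F_n .
\end{equation}
Their null distributions depend on the model. The parametric bootstrap approximates them by repeatedly simulating from $F_{\theta_n}$ and refitting. Building on \citet{Bur00}, \citet{KojYan12} replaced these steps by a random reweighting of the observations. They proved that the resulting \emph{multiplier} test is asymptotically valid for a fixed model. They then used simulations with up to nine parameters to see when it can replace the parametric bootstrap. Avoiding refits is most attractive when $p$ is large, a situation that a theorem for fixed $p$ does not cover.

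Several neighboring problems have been studied with $p$ growing. In exponential families, the usual normal approximation of $\theta_n$ holds under moment conditions when $p^2/n\to0$ \citep{Por88}; see \citet{BarShe91} for the associated density estimators. Residual empirical processes with many regressors were analyzed by \citet{Mam96} and \citet{CheLoc01}. Bootstrap checks of regression models of diverging dimension were justified by \citet{TanZhu19}, \citet{TanGuoZhu22} and \citet{HuLiXia26}. \citet{SpoZhi15} validated a multiplier bootstrap for likelihood ratios when $p^3/n$ is small. For the statistics~(\ref{stats}), we know of no earlier necessary or sufficient growth condition.

This paper finds the exact condition in a standard class of exponential families. On the line it is $n\gg p^{5/2}$, so the multiplier test can break down where the linearization of $\theta_n$ is still accurate. The reason is that a rich model removes most of the empirical process. The standard deviation of the statistic can then be as small as $p^{-3/2}$, and errors of order $p/n$ decide the outcome of the test.

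We exhibit two such errors. The first is a bias that reweighting does not reproduce, and it can drive the level to one. The second arises because \citet{KojYan12} estimate the Fisher information by the sample covariance matrix of the scores. This estimator is known to behave poorly in information matrix tests \citep{CheSpa91}. Here it makes the test conservative, even in ordinary cosine series models, and we compute the limiting level.

Section~\ref{general} states the general results and Section~\ref{cosine} applies them to cosine families. The proofs occupy the appendices.

\section{The weighted bootstrap with many parameters}
\label{general}

\subsection{The models and the tests}

The dimension $d$ and the nominal level $\alpha\in(0,1)$ are fixed. We write $\Phi$ for the standard normal c.d.f.\ and $z_\alpha=\Phi^{-1}(1-\alpha)$. A \emph{model} is a pair $(P,V)$. Here $P$ is the law of the observations, carried by $[0,1]^d$, and $V$ is the span of bounded functions $1,t_1,\dots,t_p$, $p\ge1$, that are orthonormal in $L_2(P)$. With $t=(t_1,\dots,t_p)^\top$, the hypothesized family is
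$$
\dd P_\theta\propto\exp(\theta^\top t)\,\dd P,\qquad\theta\in\Rset^p .
$$
Orthonormality and the true value $\theta=0$ are normalizations, since the tests below are unaffected by affine changes of parameter. The model may depend on $n$, and limits are taken as $n\to\infty$.

Let $\Pn$ be the empirical measure, $\Gn=\sqrt n(\Pn-P)$, and $\Cov_n$ the covariance under $\Pn$. Let $\1_x$ be the indicator of $\{y:y\le x\}$. The two statistics are treated together by writing $S=\int\Fb_n^2\,\dd\nu$, with $\nu=P_{\theta_n}$ or $\nu=\Pn$. Every result holds for both choices.

The multipliers $Z_1,\dots,Z_n$ are i.i.d.\ and independent of the data. Their law is fixed, with mean 0, variance 1 and a finite fourth moment. A multiplier replicate of $S$ is
\begin{equation}
\label{rep}
S''=\int\Big[\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\bar Z)\{\1_x(X_i)-b_x^\top t(X_i)\}\Big]^2\dd\nu(x).
\end{equation}
Let $I_\theta$ be the Fisher information, $\hat I=\Cov_n(t,t)$, and $\dot F_\theta$ the gradient of $F_\theta$ in $\theta$. We consider three choices of $b_x$:
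$$
\text{MP: }\ \hat I^{-1}\dot F_{\theta_n}(x),\qquad
\text{MPI: }\ I_{\theta_n}^{-1}\dot F_{\theta_n}(x),\qquad
\text{MPR: }\ \hat I^{-1}\Cov_n(t,\1_x).
$$
MP is the test implemented by \citet{KojYan12}. MPI uses the exact influence function, as in their Proposition~1. MPR regresses the indicators on the scores, a device used in specification testing by \citet{EscGoh14}. PB denotes the parametric bootstrap.

Each test rejects when $S$ exceeds the conditional $(1-\alpha)$-quantile of its replicate. Its \emph{level} is its rejection probability under $P$. Any convention may be used when $\theta_n$ or $\hat I^{-1}$ does not exist.

\subsection{Theoretical results}

Our basic assumption involves a constant $L$ that does not depend on $n$.
\begin{enumerate}[({B}1)]
\item The Lebesgue density of $P$ lies in $[1/L,L]$, and $1+|t(y)|^2\le L(p+1)$ for all $y$.
\end{enumerate}
Let $\EE_p$ be the set of models with at most $p$ parameters that satisfy (B1), each with its own number of parameters. Put
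$$
n_p=\frac{p^{5/2}}{\{\log(ep)\}^{2(d-1)}} .
$$

\begin{prop}
\label{main}
Fix $L\ge2^{d+2}$ and let $p$ depend on $n$.
\begin{enumerate}[(i)]
\item If $n/n_p\to\infty$, the levels of MP, MPI, MPR and PB tend to $\alpha$ uniformly on $\EE_p$.
\item If $n/n_p\to0$, there are models in $\EE_p$ along which the levels of MP, MPI and MPR tend to $1$, while that of PB tends to $\alpha$.
\item If $n/n_p$ is bounded, there are models in $\EE_p$, with uniformly bounded cosine functions $t_l$, along which the level of MP has upper limit less than $\alpha$, while the other three levels tend to $\alpha$.
\end{enumerate}
In particular, the level of MP tends to $\alpha$ uniformly on $\EE_p$ if and only if $n/n_p\to\infty$.
\end{prop}

The next result concerns individual sequences of models. Let $\Pi$ be the orthogonal projection of $L_2(P)$ onto $V$, $Q=\Id-\Pi$ and $r_x=Q\1_x$. Define the kernels
$$
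K(x,x')=P(r_xr_{x'}),\qquad \Gamma(x,x')=\sum_{l=1}^pP\{Q(t_l\1_x)\,Q(t_l\1_{x'})\},
$$
viewed also as operators on $L_2(P)$, and the numbers
$$
m=\tr K,\qquad\sigma=\sqrt2\,\|K\|_\HS,\qquad W=\tr\Gamma,\qquad M=1+\sup_{x,y}r_x(y)^2 .
$$
Note that $\Gamma(x,x)\le p$, so $W\le p$. For a covariance operator $C$, let $\chi^2(C)$ be the squared norm of a centered Gaussian element with covariance $C$, and let $q_\alpha(C)$ be its $(1-\alpha)$-quantile. The classical approximation of $S$ is $\chi^2(K)$, which has mean $m$ and standard deviation $\sigma$. We use the following rate condition.
\begin{enumerate}[({B}1)]
\setcounter{enumi}{1}
\item $p^2/n\to0$ and $\min\{p/(n\sigma),\,Mp^2/n\}\to0$.
\end{enumerate}

\begin{prop}
\label{expansion}
Under (B1) and (B2), the levels of MPI, MPR and PB tend to $\alpha$, and the level of MP is
\begin{equation}
\label{level}
\Pr\{\chi^2(K)>q_\alpha(K+\Gamma/n)\}+o(1).
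\end{equation}
This is at most $\alpha+o(1)$. It tends to $\alpha$ if $W/(n\sigma)\to0$, and to $0$ if $W/(n\sigma)\to\infty$.
\end{prop}

Thus MP reproduces the covariance $K+\Gamma/n$ instead of $K$. To interpret $\Gamma$, consider the determinantal process of $p+1$ points with kernel $\Pi$ \citep[see][]{HouKriPerVir06}. The covariance of its numbers of points below $x$ and below $x'$ is $K(x,x')+\Gamma(x,x')$. Up to the term $m\le1/4$, $W$ is therefore the average variance of these counts. MP suffers most when they fluctuate like counts of independent points.

\subsection{About the assumptions}

The tests are invariant under increasing transformations of the coordinates. For $d=1$, the probability integral transform therefore reduces the first half of (B1) to continuity of the true c.d.f. The second half is a usual condition in series estimation. It says that $\sup v^2\le L(p+1)Pv^2$ for all $v\in V$. When the projections $\Pi\1_x$ are uniformly bounded, (B2) is just $p^2/n\to0$.

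All the examples in Proposition~\ref{main} satisfy $p^2/n\to0$. Those in part~(ii) have one sufficient statistic with a peak of height $\sqrt p$ on a small set, which (B1) permits. Proposition~\ref{expansion} shows that, in this range, a liberal test requires $M$ to be unbounded. We do not claim that PB is valid on all of $\EE_p$ below the threshold, and we do not treat Kolmogorov--Smirnov statistics.

\section{Cosine families}
\label{cosine}

In this section $P$ is uniform. Put $\varphi_0=1$ and $\varphi_k(u)=\sqrt2\cos(\pi ku)$ for $k\ge1$. For $k\in\{0,1,\dots\}^d$, let $\varphi_k(y)=\prod_j\varphi_{k_j}(y_j)$ and $[k]=\prod_j(k_j+1)$. A finite set of frequencies $\Lambda\ni0$ defines the space $V=\mathrm{span}\{\varphi_k:k\in\Lambda\}$. This model has $p=|\Lambda|-1$ parameters and satisfies (B1) with $L=2^d$.

\subsection{Hyperbolic crosses and periodic components}

With $e_1=(1,0,\dots,0)$, let
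$$
\Lambda_N=\{k:[k]\le N\},\qquad \Lambda_N^+=\Lambda_N\cup\{2jNe_1:1\le j\le|\Lambda_N|\}.
$$
The first set is the usual hyperbolic cross. The second adds to the log-density a component of period $1/N$ in the first coordinate.

\begin{prop}
\label{examples}
Suppose that $N\to\infty$ and $p^2(\log p)^{2d}/n\to0$. In each of the following models, the levels of MPI, MPR and PB tend to $\alpha$.
\begin{enumerate}[(i)]
\item For $\Lambda_N$ and $d\ge2$, the level of MP tends to $0$ if $n=o(n_p/\log p)$.
\item For $\Lambda_N^+$, the level of MP tends to $\alpha$ if $n/n_p\to\infty$, has upper limit less than $\alpha$ if $n/n_p$ is bounded, and tends to $0$ if $n/n_p\to0$. If $d=1$ and $p^{5/2}/n\to c<\infty$, it tends to $1-\Phi(q)$, where $q$ is the $(1-\alpha)$-quantile of
$$
\gamma+\frac{\sqrt3\,\pi^2c}{8}\,\Omega .
$$
Here $\gamma$ is standard normal and $\Omega$ is the integrated square of an independent Brownian bridge.
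\item For $d=1$, $\Lambda=\Lambda_N^+\setminus\{\lfloor N^{3/4}\rfloor\}$ and $n=o(p^{5/2})$, there are alternatives against which the power of MP tends to $0$, while the powers of MPI, MPR and PB tend to $1$.
\end{enumerate}
\end{prop}

In these models the loss is removed by MPR, which needs neither refitting nor the gradient of the c.d.f.

\subsection{The case of Neyman's family}

For $d=1$ and $\Lambda=\{0,\dots,p\}$, one obtains the cosine version of the family of \citet{Ney37}. Here $W$ is of order $\log p$, and the transition occurs outside the range of (B2). Formula~(\ref{level}) nevertheless persists.

\begin{prop}
\label{neyman}
In this model, suppose that $p\to\infty$, $p^{3/2}(\log p)^{1/2}/n\to0$ and $p^{3/2}(\log p)/n\to c\in[0,\infty]$. Then the level of MP tends to
$$
1-\Phi\big(z_\alpha+\sqrt{3/8}\;c\big),
$$
while the levels of MPI, MPR and PB tend to $\alpha$.
\end{prop}

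\appendix

\section{Preliminary lemmas}

Assumption (B1) is in force. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $p$. The norm and inner product of $L_2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Let $(Jv)(x)=P(v\1_x)$, so that $\|J\|_\HS\le1$ and $K=JQJ^*$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. Write $\xi(y)$ for the function $x\mapsto r_x(y)$. Then $\xi(X_1)$ is centered with covariance operator $K$. The operator $H=QJ^*JQ=\int r_x\otimes r_x\,\dd P(x)$ has kernel $H(y,z)=\langle\xi(y),\xi(z)\rangle$ and the same nonzero eigenvalues as $K$. The functions
$$
m_1(x)=K(x,x),\qquad m_2(y)=\|\xi(y)\|^2
$$
both have integral $m$, and $m_1\le1$.

\begin{lem}
\label{spectrum}
We have $\sigma\gtrsim p/n_p\ge p^{-3/2}$, $\sigma\lesssim m\lesssim\sqrt p\,\sigma$, $M\lesssim p$ and $\|m_2\|^2\lesssim\min(p\sigma,Mm)$.
\end{lem}

\begin{proof}
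For uniform $P$, the eigenvalues of $JJ^*$ are $\prod_j\{\pi(k_j+\frac12)\}^{-2}$, $k_j\ge0$. Since $|\Lambda_N|\asymp N(\log N)^{d-1}$, their decreasing rearrangement satisfies $\mu_k\asymp k^{-2}\{\log(ek)\}^{2(d-1)}$. A density in $[1/L,L]$ changes them by bounded factors. As $JJ^*-K$ is nonnegative of rank at most $p+1$, we have $\mu_{k+p+1}\le\lambda_k\le\mu_k$. This gives the lower bound on $\sigma$ and
$$
\sigma/\sqrt2\le m\le\sqrt p\,\sigma+\sum_{k>p}\mu_k\lesssim\sqrt p\,\sigma .
$$
Applying (B1) to $\Pi\1_x$ gives $M\lesssim p$, and $m_2\le M$ gives $\|m_2\|^2\le Mm$.

Finally, $\xi(y)=\1(y\le\cdot)-J\Pi(y,\cdot)$, where $\Pi(y,z)=1+t(y)^\top t(z)$ and $\|\Pi(y,\cdot)\|^2\lesssim p$. Taking the inner product with $\xi(y)$ gives $\|\xi\|^2\lesssim\|\xi\|+\sqrt p\,\|J^*\xi\|$. Since $P\|J^*\xi\|^2=\tr(J^*KJ)\le\lambda_1$, it follows that $\|m_2\|^2\lesssim m+p\lambda_1\lesssim p\sigma$.
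\end{proof}

\begin{lem}
\label{change}
Let $f$ be a $P$-density with $\eta=\|f-1\|_\infty\le1/2$. Let primes refer to the model $(fP,V)$, which satisfies (B1) with constant $2L$. Then $\lambda_k'=\lambda_k\{1+O(\eta)\}$ uniformly in $k$,
$$
m_1'\le2m_1,\qquad m_2'\lesssim m_2+p\lambda_1,\qquad M'\lesssim M+p\sup_x\|(f-1)r_x\|^2,
$$
and $m'-m=\langle m_1+m_2,f-1\rangle+O(\langle m_1+m_2,(f-1)^2\rangle)$.
\end{lem}

\begin{proof}
For a signed measure $\mu$, $\iint K\,\dd\mu\,\dd\mu$ is the squared $L_2(P)$-distance from $\int\1_x\,\dd\mu(x)$ to $V$. Replacing $P$ by $fP$ multiplies it by a factor in $[1-\eta,1+\eta]$. This bounds $m_1'$ and, by the min-max principle, the $\lambda_k'$.

Next, $r_x'=r_x-v_x$, where $v_x=\Pi'r_x$. As $r_x\perp V$, we have $v_x(y)=\langle(f-1)\Pi'(y,\cdot),r_x\rangle$. Hence $\int v_x(y)^2\,\dd P(x)\lesssim p\lambda_1$, which bounds $m_2'$. Also $P(fv_x^2)=\langle v_x,(f-1)r_x\rangle$, so $\|v_x\|\le2\|(f-1)r_x\|$. With (B1), this bounds $M'$. The last claim follows by expanding $f(x)f(y)$ around 1 in
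$$
m'=\iint r_x(y)^2f(x)f(y)\,\dd P(x)\dd P(y)-\int P(fv_x^2)f(x)\,\dd P(x).\qedhere
$$
\end{proof}

The next lemma is a Lindeberg argument of a familiar kind; compare \citet{XuZhaWu14}.

\begin{lem}
\label{lindeberg}
Let $\zeta_1,\dots,\zeta_n$ be independent centered elements of a separable Hilbert space whose sum has covariance $C$. Let $\kappa=\sum_iE\|\zeta_i\|^4$ and $s\ge\max(\|C\|_\HS,\sqrt\kappa)$. If the first three derivatives of $\phi$ are bounded by $1$, then
$$
\Big|E\phi\Big(\big\|\textstyle\sum_i\zeta_i\big\|^2/s\Big)-E\phi\{\chi^2(C)/s\}\Big|\lesssim\sqrt\kappa/s .
$$
\end{lem}

\begin{proof}
Replace the $\zeta_i$ one at a time by Gaussian elements with the same covariances. This multiplies the fourth moments of the norms by at most 3. At step $i$, let $T_i$ be the sum of the other terms. Put $a=\|T_i\|^2/s$, $b_i=2\langle T_i,\zeta_i\rangle/s$ and $c_i=\|\zeta_i\|^2/s$. Then
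$$
\phi(a+b_i+c_i)=\phi(a)+(b_i+c_i)\phi'(a)+\tfrac12b_i^2\phi''(a)+O(|b_i|^3+|b_i|c_i+c_i^2).
$$
The expectations of the explicit terms are unchanged by the replacement. The covariance of $T_i$ is at most $C$, so $\sum_iEb_i^2\le4$. Moreover $E\langle T_i,z\rangle^4\le3\langle Cz,z\rangle^2+3\kappa\|z\|^4\le6s^2\|z\|^4$, so $\sum_iE(b_i^4+c_i^2)\lesssim\kappa/s^2$. The same bounds hold for the Gaussian terms. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}
\label{moments}
\begin{enumerate}[(a)]
\item Let $\psi_{x,x'}$ be Hilbert-valued functions of norm at most $b$ with $P\psi_{x,x'}=0$. If $\nu=\Pn$, or if $\nu\le2P$ with probability tending to one, then
$$
\iint\|\Pn\psi_{x,x'}\|^2\,\dd\nu\,\dd\nu=O_P\Big(\frac1n\iint P\|\psi_{x,x'}\|^2\,\dd P\,\dd P+\frac{b^2}{n^2}\Big).
$$
\item Let $T$ be a bounded real function of three arguments, centered in each. Its three contractions are obtained by setting two arguments equal and integrating them against $P$. Let $\tau$ bound the $L_2$ norms of $T$ and of its contractions. Then
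$$
n^{-2}\sum_{i,j,k}T(X_i,X_j,X_k)=O_P(\tau/\sqrt n+\|T\|_\infty/n).
$$
\end{enumerate}
\end{lem}

\begin{proof}
(a) The second case follows from Markov's inequality. For $\nu=\Pn$ and $(x,x')=(X_i,X_j)$, replace $X_i$ and $X_j$ inside the average by fresh copies. The average moves by at most $4b/n$ and becomes independent of $(x,x')$. Now take expectations. The pairs with $i=j$ contribute $O(b^2/n^2)$.

(b) By orthogonality, distinct indices contribute $O_P(\tau/\sqrt n)$. Three equal indices contribute at most $\|T\|_\infty/n$. Each pattern with exactly two equal indices gives a centered $U$-statistic of order two. Its H\'ajek projection is an average of a contraction, hence $O_P(\tau/\sqrt n)$. Its degenerate part is $O_P(\|T\|_\infty/n)$.
\end{proof}

\section{Proof of Proposition~\ref{expansion}}

Put $f=\dd P_{\theta_n}/\dd P$, $\bar t=\Pn t$ and $g_n=\bar t^\top t$. The likelihood equations say that $\Pn-P_{\theta_n}$ vanishes on $V$. Therefore
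\begin{equation}
\label{basic}
f-1=g_n+Qf\qquad\text{and}\qquad\Fb_n=B-D,
\end{equation}
where $B(x)=\Gn r_x$, $D(x)=\langle w,r_x\rangle$ and $w=\sqrt n\,Qf$.

Let $\Delta=2|g_n|+\sqrt{p/n}$. The variable $g_n(y)$ is an average of centered terms of variance $O(p)$ and size $O(p)$. For $p\le n$ this gives
\begin{equation}
\label{fourth}
\sup_yE\Delta(y)^4\lesssim p^2/n^2 .
\end{equation}

We isolate four conditions, so that the argument also serves for Proposition~\ref{neyman}.
\begin{enumerate}[({R}1)]
\item $p^{3/2}/n\to0$, $M/n=o(\sigma)$ and $\|m_1\|^2+\|m_2\|^2=o(n\sigma^2)$.
\item With probability tending to one, $\theta_n$ exists and $|f-1|\le\Delta$. Moreover, $\|f-1\|_\infty$ and the operator norm of $\hat I-\Id$ are $o_P(1)$.
\item $\int D^2\dd\nu$, $\int BD\,\dd\nu$, $\langle B^2,f-1\rangle$, $\langle m_1,f-1\rangle$ and $\langle m_2,f-1\rangle$ are $o_P(\sigma)$.
\item $\int|P\{(Qf)t\1_x\}|^2\,\dd\nu(x)=o_P(\sigma)$.
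\end{enumerate}

We record some consequences of (R1). By Lemma~\ref{spectrum}, $pm/n=o(\sigma)$. Since $EB(x)^4\lesssim\{m_1(x)+M/n\}^2$, (\ref{fourth}) gives
\begin{equation}
\label{BDelta}
\|B\Delta\|^2=O_P(pm/n)=o_P(\sigma).
\end{equation}
Next, let $h=\int B(x)r_x\,\dd P(x)$ and $h_n=\int B(x)r_x\,\dd\Pn(x)$. Then $\int BD\,\dd P=\langle w,h\rangle$ and $\int BD\,\dd\Pn=\langle w,h_n\rangle$. We have $E\|h\|^2=\sigma^2/2$ and
$$
h_n-h=n^{-3/2}\sum_{i\ne k}\{r_{X_k}(X_i)r_{X_k}-H(X_i,\cdot)\}+n^{-1/2}\int r_x(x)r_x\,\dd\Pn(x)-\frac hn .
$$
The kernel of the first sum is centered in both arguments. The mean of the integral has squared norm at most $M\lambda_1$. Hence
\begin{equation}
\label{hn}
E\|h_n-h\|^2\lesssim(\|m_1\|^2+M\lambda_1+Mm/n)/n=o(\sigma^2).
\end{equation}

\begin{lem}
\label{core}
Assume (R1)--(R3).
\begin{enumerate}[(a)]
\item $S=\|B\|^2+o_P(\sigma)$, and the bounded Lipschitz distance between the laws of $(S-m)/\sigma$ and $\{\chi^2(K)-m\}/\sigma$ tends to $0$.
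\item For the fitted model $(P_{\theta_n},V)$, $m'=m+o_P(\sigma)$ and $\lambda_k'=\lambda_k\{1+o_P(1)\}$ uniformly in $k$.
\item For MPI and MPR, put $C=K$ and $s=\sigma$. For MP, assume (R4) and put $C=K+\Gamma/n$ and $s=\sigma+W/n$. The bounded Lipschitz distance between the conditional law of $(S''-m)/s$ and the law of $\{\chi^2(C)-m\}/s$ is $o_P(1)$. This remains true if $b_x$ is changed by $o_P(\sqrt\sigma)$ uniformly in $x$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By (\ref{basic}) and (R3), the first claim reduces to $\int B^2\dd(\Pn-P)=o_P(\sigma)$. Apply Lemma~\ref{moments}(b) to $T(y,z,x)=r_x(y)r_x(z)-H(y,z)$. Its $L_2$ norm is at most $\|m_1\|$, and $|T|\le2M$. Its contractions are $m_1-m$ and, twice, $\int r_x(x)r_x\,\dd P(x)$. The resulting bound $O_P\{(\|m_1\|+\sqrt{M\lambda_1})/\sqrt n+M/n\}$ is $o_P(\sigma)$. The second claim follows from Lemma~\ref{lindeberg} with $\zeta_i=\xi(X_i)/\sqrt n$, for which $\kappa=\|m_2\|^2/n$.

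(b) Use Lemma~\ref{change}, (R3), and $\langle m_1+m_2,\Delta^2\rangle=O_P(pm/n)$.

(c) Write $b_x^R$ for the coefficient of MPR and put $c_x=\Cov_n(t,r_x)$. Then $b_x^R=P(t\1_x)+\hat I^{-1}c_x$. Least squares residuals are orthogonal to the regressors, so the process in~(\ref{rep}) has conditional covariance
\begin{equation}
\label{identity}
\hat C(x,x')=\Cov_n(r_x,r_{x'})-c_x^\top\hat I^{-1}c_{x'}+(b_x-b_x^R)^\top\hat I(b_{x'}-b_{x'}^R).
\end{equation}

\emph{Step 1: the coefficients.} Lemma~\ref{moments}(a), applied to $r_x$, to $tr_x$, and to the $L_2(P)$-valued map $y\mapsto\{t(y)^\top t\}r_x$, gives
$$
\int\{(\Pn r_x)^2+|c_x|^2+\|\Delta r_x\|^2\}\,\dd\nu(x)=O_P(pm/n+pM/n^2)=o_P(\sigma).
$$
For MPI, $b_x=P(t\1_x)+I_{\theta_n}^{-1}P\{(f-1)(t-\bar t)r_x\}$, and $I_{\theta_n}-\Id$ is $o_P(1)$ in operator norm. Bessel's inequality then gives $\int|b_x-b_x^R|^2\dd\nu=o_P(\sigma)$.

For MP, put $\ell_x=Q(t\1_x)$, componentwise, and $U_x=\Pn\ell_x$. Since $\dot F_{\theta_n}(x)=P_{\theta_n}\{(t-\bar t)\1_x\}$,
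$$
\hat I(b_x^R-b_x)=(\Pn-P_{\theta_n})\{(t-\bar t)\1_x\}=U_x-P\{(Qf)t\1_x\}-\bar t\,\Fb_n(x)/\sqrt n .
$$
By (R4) and (a), the last two terms have squared $L_2(\nu)$ norm $o_P(\sigma)$. By (B1) and Bessel's inequality, $|\ell_x|^2\lesssim p$. Lemma~\ref{moments}(a) thus gives $\int|U_x|^2\dd\nu=O_P(s)$.

Consequently, up to an operator of trace norm $o_P(s)$ on $L_2(\nu)$, $\hat C$ equals $\Pn(r_xr_{x'})$ for MPI and MPR, and $\Pn(r_xr_{x'})+U_x^\top U_{x'}$ for MP. In all three cases,
\begin{equation}
\label{coef}
\int|b_x-P(t\1_x)|^2\,\dd\nu(x)=O_P(s).
\end{equation}
By~(\ref{identity}), a change of $o_P(\sqrt\sigma)$ in $b_x$ affects neither conclusion.

\emph{Step 2: concentration.} We show that
\begin{equation}
\label{conc}
\iint(\hat C-C)^2\,\dd\nu\,\dd\nu=o_P(s^2),\qquad\int\hat C(x,x)\,\dd\nu(x)=\tr C+o_P(s).
\end{equation}
By Lemma~\ref{moments}(a), the squared $L_2(\nu\otimes\nu)$ norm of $(\Pn-P)(r_xr_{x'})$ is $O_P(\|m_2\|^2/n+M^2/n^2)=o_P(\sigma^2)$. On the diagonal,
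$$
\int\Pn r_x^2\,\dd\nu-m=(\Pn-P)m_2+(\nu-P)m_1+\int(\Pn-P)r_x^2\,\dd(\nu-P).
$$
The first two terms are $o_P(\sigma)$ by (R1) and (R3). For $\nu=\Pn$, the third is a degenerate $V$-statistic and is $O_P(M/n)$. For $\nu=P_{\theta_n}$, the Cauchy--Schwarz inequality bounds it by $O_P\{(Mm/n)^{1/2}(p/n)^{1/2}\}$. Both bounds are $o_P(\sigma)$.

For MP, we must also treat $nU_x^\top U_{x'}$, whose mean is $\Gamma(x,x')$. The matrices $\Sigma_x=P(\ell_x\ell_x^\top)$ satisfy $\Sigma_x\le\Id$ and $\tr\Sigma_x=\Gamma(x,x)$. Separating equal and unequal indices gives
$$
E\{nU_x^\top U_{x'}-\Gamma(x,x')\}^2\le P(|\ell_x|^2|\ell_{x'}|^2)/n+2\tr(\Sigma_x\Sigma_{x'})\lesssim\Gamma(x,x).
$$
At data points, use fresh copies as in Lemma~\ref{moments}(a). They move each $U_x$ by $O(\sqrt p/n)$, which adds $O(pW/n+p^2/n^2)$ to the mean square. Hence $U_x^\top U_{x'}-\Gamma(x,x')/n$ is $O_P(\sqrt{W+1}/n)$ in $L_2(\nu\otimes\nu)$, and so is its diagonal in $L_2(\nu)$. This is $o_P(s)$ because $1/n=o(\sigma)$. Finally, $\int\Gamma(x,x)\,\dd(\nu-P)$ is $o_P(W)$ for $\nu=P_{\theta_n}$ and $O_P(\sqrt{pW/n})$ for $\nu=\Pn$. This proves~(\ref{conc}).

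\emph{Step 3: the spectra.} We compare spectra in the manner of \citet{KolGin00}. Write $C(x,x')=\langle\phi_x,\phi_{x'}\rangle$ in a Hilbert space. The nonzero eigenvalues of $C$ on $L_2(\nu)$ are those of $\int\phi_x\otimes\phi_x\,\dd\nu$, and
$$
\Big\|\int\phi_x\otimes\phi_x\,\dd(\nu-P)\Big\|_\HS^2=\iint C^2\,\dd(\nu-P)\,\dd(\nu-P).
$$
For $\nu=P_{\theta_n}$ this is at most $\|f-1\|_\infty^2s^2$. For $\nu=\Pn$ its mean is at most $n^{-1}\int C(x,x)^2\dd P$, which is $o(s^2)$ by (R1) and $\Gamma(x,x)\le p$.

The Hoffman--Wielandt inequality bounds the $\ell_2$ distance between ordered spectra by the Hilbert--Schmidt distance. By~(\ref{conc}), the spectra of $\hat C$ on $L_2(\nu)$ and of $C$ on $L_2(P)$ therefore differ by $o_P(s)$, both in $\ell_2$ and in their sums. Built from the same $\chi_1^2$ variables, $\chi^2(\hat C)$ and $\chi^2(C)$ then differ by $o_P(s)$ in conditional root mean square.

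\emph{Step 4: general multipliers.} Apply Lemma~\ref{lindeberg} in $L_2(\nu)$, conditionally on the data, to
$$
\zeta_i(x)=n^{-1/2}Z_i\big[r_x(X_i)-\Pn r_x+\{P(t\1_x)-b_x\}^\top\{t(X_i)-\bar t\}\big].
$$
The terms in $r_x$ contribute to $\kappa$ at most a constant times
$$
n^{-1}\iint\Pn(r_x^2r_{x'}^2)\,\dd\nu\,\dd\nu=O_P(\|m_2\|^2/n+M^2/n^2).
$$
By~(\ref{coef}), the squared norms of the last term in the bracket have maximum $O_P(ps)$ and average $O_P(s)$. That term contributes $O_P(ps^2/n)$. Thus $\kappa=o_P(s^2)$, which proves (c).
\end{proof}

\begin{lem}
\label{verify}
If $p^2/n\to0$, then (R2) holds, $\|\log f\|=O_P(\sqrt{p/n})$ and $\|Qf\|=O_P(p/n)$. Under (B2), all of (R1)--(R4) hold.
\end{lem}

\begin{proof}
Let $\rho(u)=e^u-1-u$. For $f=e^g$ with $g\in V$, the likelihood equations and the normalization read
\begin{equation}
\label{fixed}
g=g_n-\Pi\rho(g).
\end{equation}
We have $E\|g_n\|^2=p/n$. On the ball $\|g\|\le2\|g_n\|$ of $V$, (B1) gives $\|g\|_\infty=O_P(p/\sqrt n)=o_P(1)$. With probability tending to one, the right side of~(\ref{fixed}) is therefore a $\frac12$-contraction of this ball. Its fixed point gives the maximum likelihood estimator, by concavity. Moreover,
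$$
\|g-g_n\|\le\|\rho(g)\|\le\|g_n^2\|+\tfrac12\|g-g_n\| .
$$
By~(\ref{fourth}), $\|g-g_n\|$ and $\|Qf\|=\|Q\rho(g)\|$ are $O_P(p/n)$. Hence $\|g-g_n\|_\infty=O_P(p^{3/2}/n)=o_P(\sqrt{p/n})$, which gives $|f-1|\le\Delta$. Also $E\|\Pn tt^\top-\Id\|_\HS^2\lesssim p^2/n$. This proves the first sentence.

Assume (B2). Lemma~\ref{spectrum} gives $\|m_1\|^2\le m\lesssim p^2\sigma^2$. It also bounds $M/(n\sigma)$ and $\|m_2\|^2/(n\sigma^2)$ by a constant times the minimum in (B2). Thus (R1) holds.

For (R3), note that $\|w\|=o_P(1)$. We have $\|D\|^2\le\lambda_1\|w\|^2$ and
$$
\int D^2\dd\nu\le\|w\|^2\Big(\iint K^2\,\dd\nu\,\dd\nu\Big)^{1/2}=\|w\|^2\,O_P(\sigma+\|m_1\|/\sqrt n).
$$
The integral $\int BD\,\dd\nu$ is either $\langle w,h_n\rangle$ or $\langle w,h\rangle+O(\|B\Delta\|\|D\|)$. It is $o_P(\sigma)$ by (\ref{BDelta}) and~(\ref{hn}). Next, $|\langle B^2,f-1\rangle|\le\|B\|\|B\Delta\|=O_P(m\sqrt{p/n})=O_P(\sigma p/\sqrt n)$. By~(\ref{basic}),
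\begin{equation}
\label{linear}
\langle m_j,f-1\rangle=O_P\{\|m_j\|(n^{-1/2}+p/n)\},\qquad j=1,2,
\end{equation}
which is $o_P(\sigma)$. Finally, the integrand in (R4) is at most $\|Qf\|^2=o_P(1/n)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{expansion}]
Any sequence $\{\chi^2(C)-\tr C\}/\|C\|_\HS$ has a weakly convergent subsequence, obtained by making the normalized eigenvalues converge. The limit is a nondegenerate variable $a_0\gamma_0+\sum_{k\ge1}a_k(\gamma_k^2-1)$, with $a_k\ge0$ and independent standard normal $\gamma_k$. Its law is continuous and its support is an interval, so quantiles converge too. We argue along such subsequences.

For MPI and MPR, and for MP when $W/(n\sigma)$ is bounded, we have $s\asymp\|C\|_\HS\asymp\sigma$. By Lemmas~\ref{core} and~\ref{verify}, the critical value is $q_\alpha(C)+o_P(\sigma)$. Lemma~\ref{core}(a) gives the stated levels. Since $C\ge K$, the eigenvalues of $C$ dominate those of $K$, and $\chi^2(C)$ is stochastically larger than $\chi^2(K)$. Hence (\ref{level}) is at most $\alpha+o(1)$. The two means differ by $W/n$, so (\ref{level}) tends to $\alpha$ when $W=o(n\sigma)$.

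If $W/(n\sigma)\to\infty$, any weak limit of $\{\chi^2(C)-m\}/s$ is nonnegative, and it is either continuous or equal to 1. Its quantiles are thus positive. Both $q_\alpha(C)$ and, with probability tending to one, the critical value exceed $m$ by a fixed multiple of $s\gg\sigma$. The level and~(\ref{level}) both tend to 0.

It remains to treat PB. By Lemma~\ref{change}, the fitted model has $M'\lesssim M(1+p\|f-1\|^2)$, so it satisfies (B1) and (B2) in probability. Lemma~\ref{core}(a) holds along every deterministic sequence satisfying these assumptions. It therefore applies conditionally to the fitted model. By Lemma~\ref{core}(b), the critical value of PB is $q_\alpha(K)+o_P(\sigma)$.
\end{proof}

We shall use one special case. Suppose that $\lambda_1=o(\sigma)$ and $W=O(n\sigma)$. For independent Gaussian elements with covariances $K$ and $\Gamma/n$, the inner product has variance at most $\lambda_1W/n=o(\sigma^2)$. Also $\{\chi^2(K)-m\}/\sigma$ converges to a standard normal $\gamma$. Hence, if $\chi^2(\Gamma)/(n\sigma)$ converges in law to $Y$, taken independent of $\gamma$, then (\ref{level}) tends to
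\begin{equation}
\label{special}
1-\Phi(q),\qquad\text{where $q$ is the $(1-\alpha)$-quantile of }\gamma+Y .
\end{equation}
By uniform integrability, $EY=\lim W/(n\sigma)$. If this is positive, then $q>z_\alpha$.

\section{Proofs for cosine families}

\begin{lem}
\label{cosines}
Every cosine model has $M\lesssim\{\log(ep)\}^{2d}$ and $W\gtrsim|\{k\in\Lambda\setminus\{0\}:k+e_1\notin\Lambda\}|$. As $N\to\infty$, the models $\Lambda_N$ and $\Lambda_N^+$ satisfy $\sigma\asymp p/n_p$ and $\lambda_1=o(\sigma)$. For $\Lambda_N$, $W=o(p)$.
\end{lem}

\begin{proof}
Since $|P(\varphi_k\1_x)|\lesssim[k]^{-1}$, we have $|\Pi\1_x|\lesssim\sum_{k\in\Lambda}[k]^{-1}\lesssim\{\log(ep)\}^d$.

The unit vector $u(x)=\prod_j\sqrt2\sin(\pi x_j)$ satisfies $J^*u(y)=\prod_j(\sqrt2/\pi)(1+\cos\pi y_j)$. If $k+e_1\notin\Lambda$, the Cauchy--Schwarz inequality gives
$$
\int\|Q(\varphi_k\1_x)\|^2\dd x\ge\|Q(\varphi_kJ^*u)\|^2\ge\langle\varphi_kJ^*u,\varphi_{k+e_1}\rangle^2\ge\tfrac14(2/\pi^2)^d .
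$$
Summing over $k$ gives the lower bound on $W$.

For $d=1$, $J\varphi_0(x)=x$ and $J\varphi_k(x)=\sqrt2\sin(\pi kx)/(\pi k)$. Hence $J^*J\le\mathrm{diag}([k]^{-2})$ in the cosine basis, and tensor products extend this to every $d$. If $\Lambda\supset\Lambda_N$, it follows that $\lambda_1\le N^{-2}$ and $\sigma^2\lesssim\sum_{[k]>N}[k]^{-4}\asymp N^{-3}(\log N)^{d-1}$. As $p\asymp N(\log N)^{d-1}$ in both models, Lemma~\ref{spectrum} gives $\sigma\asymp p/n_p\asymp\sqrt p\,N^{-2}$.

Finally, fix $R$ and let $\Pi_R$ project onto the frequencies in $\{0,\dots,R\}^d$. If $k+(R,\dots,R)\in\Lambda_N$, then $\varphi_k\Pi_R\1_x\in V$. For such $k$, $\|Q(\varphi_k\1_x)\|^2\le2^d\|\1_x-\Pi_R\1_x\|^2\lesssim1/R$. The number of such $k$ equals the number of points of $\Lambda_N$ with all coordinates at least $R$, which is $p-o(p)$. Each remaining $k$ contributes at most 1 to $W$. Letting $R\to\infty$ gives $W=o(p)$.
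\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{examples}]
By Lemma~\ref{cosines}, (B2) holds, so Proposition~\ref{expansion} applies.

(i) Each line parallel to $e_1$ that meets $\Lambda_N$ has a last point in $\Lambda_N$. Hence $W\gtrsim N(\log N)^{d-2}\asymp p/\log p$, and $W/(n\sigma)\to\infty$.

(ii) The added frequencies give $W\asymp p$, so $W/(n\sigma)\asymp n_p/n$. The first sentence follows from Proposition~\ref{expansion} and~(\ref{special}), along subsequences.

Let $d=1$. The nonzero eigenvalues of $K$ are $(\pi k)^{-2}$, $k\notin\Lambda$. Thus $\sigma^2\sim2/(3\pi^4N^3)$, and $p=2N-1$. By Lemma~\ref{cosines}, the frequencies in $\Lambda_N$ contribute to $\Gamma$ an operator of trace $o(N)$. An added frequency $k$ is at distance at least $N$ from the rest of $\Lambda$, so
$$
\|\Pi\{\varphi_k(\1_x-x)\}\|^2\lesssim k^{-2}+\sum_{l\in\Lambda\setminus\{k\}}(k-l)^{-2}\lesssim1/N .
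$$
Its contribution to $\Gamma(x,x')$ is therefore
$$
P\{\varphi_k^2(\1_x-x)(\1_{x'}-x')\}+O(1/N)=x\wedge x'-xx'+O(1/N),
$$
uniformly. Hence $\chi^2(\Gamma)/N$ converges in law to $\Omega$. Since $N/(n\sigma)\to\sqrt3\pi^2c/8$, (\ref{special}) gives the limit.

(iii) Put $k_0=\lfloor N^{3/4}\rfloor$, and let the subscript $+$ refer to $\Lambda_N^+$. Then $\sigma\asymp\sigma_+\asymp k_0^{-2}$, $m=m_++O(\sigma)$ and $W\gtrsim N$. In particular, the level of MP tends to 0.

For fixed $\delta>0$, let $\Pr_\delta$ refer to sampling from the density $1+\delta\varphi_{k_0}/\sqrt n$. The likelihood ratio has second moment at most $e^{\delta^2}$, so $\Pr_\delta(A)\le e^{\delta^2/2}\Pr_0(A)^{1/2}$ for every event $A$. Hence the power of MP tends to 0. For the same reason, under $\Pr_\delta$, the other three critical values are $q_\alpha(K)+o_P(\sigma)$, and
$$
S=\|B_+\|^2+(\Gn\varphi_{k_0})^2/(\pi k_0)^2+o_P(\sigma).
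$$
Under $\Pr_\delta$, $\Gn\varphi_{k_0}$ has mean $\delta$ and variance at most 2. Under $\Pr_0$, $(\|B_+\|^2-m_+)/\sigma_+$ is asymptotically standard normal. Since $q_\alpha(K)=m+O(\sigma)$, each of the three tests accepts with probability at most
$$
8/\delta^2+e^{\delta^2/2}\Phi(c_1-c_2\delta^2)^{1/2}+o(1),
$$
where $c_1,c_2>0$ do not depend on $\delta$. Let $\delta\to\infty$ sufficiently slowly.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{neyman}]
We first verify (R1)--(R3) for any $P$ whose density $f_0$ satisfies $\|f_0-1\|_\infty\log p\to0$. For such $P$,
\begin{equation}
\label{ney}
\sigma\asymp p^{-3/2},\quad\lambda_1\lesssim p^{-2},\quad m_1+m_2\lesssim1/p,\quad M\lesssim1,\quad\|\Pi v\|_\infty\lesssim\|v\|_\infty\log p .
\end{equation}
For uniform $P$, these follow from $r_x(y)=\sum_{k>p}2\sin(\pi kx)\cos(\pi ky)/(\pi k)$, the boundedness of the sums $\sum_{k\le p}\sin(ku)/k$, and the $L_1$ norm of the Dirichlet kernel. Lemma~\ref{change} transfers the first four bounds. The last is transferred by $\Pi v=\Pi^0v+\Pi^0\{(f_0-1)(v-\Pi v)\}$, where $\Pi^0$ is the projection for the uniform law. Condition (R1) follows from~(\ref{ney}).

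\emph{Condition (R2).} Put $\varepsilon=\{p(\log p)/n\}^{1/2}$. A cosine polynomial of degree $p$ is bounded by twice its maximum modulus on a grid of $O(p)$ points. Bernstein's inequality thus gives $\|g_n\|_\infty=O_P(\varepsilon)$. Since $\varepsilon\log p\to0$, (\ref{fixed}) is solved by contraction on $\{\|g\|_\infty\le2\|g_n\|_\infty\}$, and $\|g-g_n\|_\infty=O_P(\varepsilon^2\log p)=o_P(\sqrt{p/n})$. The matrix Chernoff inequality \citep[Theorem~1.1]{Tro12} bounds by $2p\exp(-c_\eta n/p)$ the probability that $\Pn tt^\top$ has an eigenvalue outside $[1-\eta,1+\eta]$. This proves (R2).

As in Lemma~\ref{verify}, $\|g-g_n\|$ and $\|Qf\|$ are $O_P(p/n)$. Hence $\|w\|=O_P(p/\sqrt n)$ and
\begin{equation}
\label{second}
\|Qf-Q(g_n^2)/2\|\le\|\rho(g)-g_n^2/2\|=O_P(\varepsilon p/n)=o_P(n^{-1/2}).
\end{equation}

\emph{Condition (R3).} Both $1/n$ and $1/(p\sqrt n)$ are $o(\sigma)$. The terms in $m_1$ and $m_2$ are covered by~(\ref{linear}). Next, $\|D\|^2\le\lambda_1\|w\|^2=O_P(1/n)$. Divide $[0,1]$ into $p$ equal intervals. With probability tending to one, each has $\Pn$-mass at most $4/p$. Since $D'=wf_0$, on such an interval $A$ we have $\sup_AD^2\lesssim p\int_AD^2+p^{-1}\int_Aw^2$. Hence $\int D^2\dd\nu=O_P(1/n)$ for both choices of $\nu$.

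By (\ref{BDelta}), (\ref{hn}) and (\ref{ney}), $\|B\Delta\|\|D\|$ and $\|w\|\|h_n-h\|$ are $O_P(1/n)$. Also $\|B^2\|=O_P(1/p)$. With (\ref{basic}) and (\ref{second}), this gives
$$
\int BD\,\dd\nu=\tfrac12\sqrt n\langle g_n^2,h\rangle+o_P(\sigma),\qquad\langle B^2,f-1\rangle=\langle B^2,g_n\rangle+O_P(1/n).
$$
The quantities $\sqrt n\langle g_n^2,h\rangle$ and $\langle B^2,g_n\rangle$ have the form in Lemma~\ref{moments}(b), with kernels
\begin{align*}
T_1(a,b,c)&=\int\{t(y)^\top t(a)\}\{t(y)^\top t(b)\}H(y,c)\,\dd P(y),\\
T_2(a,b,c)&=\int r_x(a)r_x(b)\,t(x)^\top t(c)\,\dd P(x).
\end{align*}
Both are $O(1)$, because $|H|\le\sup m_2\lesssim1/p$. By Bessel's inequality, their $L_2$ norms are $O(\sqrt p\,\sigma)$ and $O(\|m_1\|)$. The contractions over $a=b$ have norms $O(p\lambda_1)$ and $O(\|m_1\|)$. The other contractions vanish, since $H(y,\cdot)$ and $r_x$ are orthogonal to $V$. Thus $\tau\lesssim1/p$, and (R3) follows.

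\emph{Condition (R4).} Now let $P$ be uniform. Then
$$
\Gamma=\sum_{1\le l\le p<k}\psi_{kl}\otimes\psi_{kl},\qquad\psi_{kl}(x)=\frac{\sin\{\pi(k-l)x\}}{\pi(k-l)}+\frac{\sin\{\pi(k+l)x\}}{\pi(k+l)} .
$$
An integer $j\ge1$ equals $k-l$ for exactly $\min(j,p)$ pairs. It equals $k+l$ for at most $p$ pairs, and only if $j>p$. Hence $W=(\log p)/(2\pi^2)+O(1)$, and $\Gamma$ has bounded operator norm.

For $v\perp V$, write $\langle g_n^2,v\rangle=\bar t^\top A\bar t$ with $A=P(vtt^\top)$. We have $\|A\|_\HS^2\lesssim p\|v\|^2$. Since $|t|^2$ has variance $p/2$, also $(\tr A)^2\le p\|v\|^2$. Separating equal and unequal indices gives $E\langle g_n^2,v\rangle^2\lesssim p\|v\|^2/n^2$. Summing over the components of $\ell_x$, we get $E|P(g_n^2\ell_x)|^2\lesssim p\,\Gamma(x,x)/n^2$, whose integral is $o(\sigma)$. At $x=X_i$, replace $X_i$ in $g_n$ by a fresh copy. On the event $\|g_n\|_\infty\le1$, this changes $P(g_n^2\ell_x)$ by $O(\sqrt p/n)$. Together with~(\ref{second}), this proves (R4).

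\emph{Conclusion.} The fitted density satisfies $\|f-1\|_\infty\log p=o_P(1)$, so Lemma~\ref{core}(a) applies conditionally to the fitted model. The conclusions of Proposition~\ref{expansion} now follow from Lemma~\ref{core} as before. Since $\Gamma$ has bounded norm and $W\to\infty$, $\chi^2(\Gamma)/W\to1$ in probability. Since $\sigma^2\sim2/(3\pi^4p^3)$, $W/(n\sigma)\to\sqrt{3/8}\,c$. For $c<\infty$ use~(\ref{special}). For $c=\infty$ the level tends to 0.
\end{proof}

\section{Proof of Proposition~\ref{main}}

\begin{proof}[\bf Proof of (i) and (iii)]
For $p'\le p$ we have $p'^2\lesssim n_{p'}\lesssim n_p$. By Lemma~\ref{spectrum}, every sequence of models in $\EE_p$ satisfies (B2) and $W=o(n\sigma)$ when $n/n_p\to\infty$. Proposition~\ref{expansion} gives (i). For (iii), take the largest $\Lambda_N^+$ whose number $p'$ of parameters satisfies $p'\le p$ and $n_{p'}\le n$. Then $n_{p'}\asymp n$, and Proposition~\ref{examples}(ii) applies.
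\end{proof}

\begin{proof}[\bf Proof of (ii)]
Take the largest $\Lambda_N$ whose number $p'$ of parameters satisfies $n_{p'}\le Tn$, and let $T\to\infty$ sufficiently slowly. Then $p'\le p$ eventually, and from now on we write $p$ for $p'$. By Lemma~\ref{cosines}, this base model $(P,V)$ satisfies (B2) and
$$
\lambda_1=o(\sigma),\qquad W=o(n\sigma),\qquad n\sigma=o(p).
$$
Below, $\Pi$, $J$ and all norms refer to the uniform law $P$. Let $t_1=\varphi_{e_1}$, fix $\omega>0$, and put
$$
\beta=\sqrt{\omega\sigma}/\|Jt_1\|,\qquad a=\beta/\sqrt{np},\qquad A=\{y:y_1\le a\}.
$$
Then $na\to0$, $(pa)^2=o(\sigma)$ and $pam=o(\sigma)$.

Define $\tilde V$ by replacing $t_1$ with $t_1+\sqrt p\,\1_A$, and mark by a tilde everything that refers to the new family. As $pa\to0$, the Gram matrix of the modified basis tends to the identity in operator norm. Since $(2^{d/2}+1)^2<2^{d+2}$, $(P,\tilde V)$ satisfies (B1) for large $n$.

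\emph{Step 1: comparing the two fits.} Let $\theta$ be deterministic with $p|\theta|^2\to0$. The laws $P_\theta$ and $\tilde P_\theta$ give $A$ mass $O(a)$ and have the same conditional law outside $A$. Samples from them can thus be coupled so that, with probability tending to one, they coincide and avoid $A$. We work on this event. By Lemma~\ref{change}, $(P_\theta,V)$ satisfies (B2) and has eigenvalues $\lambda_k\{1+o(1)\}$. Call their sum $m_\theta$.

Let $\hat f$ and $\tilde f$ be the fitted Lebesgue densities in the two families. By the first part of Lemma~\ref{verify}, both tend to 1 uniformly in probability, and $p|\tilde\theta_n|^2=o_P(1)$. We can thus write
$$
\tilde f=\hat f\exp(v+\tilde\theta_{n,1}\sqrt p\,\1_A),\qquad v\in V,\quad\|v\|_\infty=o_P(1).
$$
Hence $\tilde f-\hat f=\delta_1+\delta_2$. Here $\delta_1=\hat f(e^v-1)=v\{1+o_P(1)\}$ uniformly, and $\delta_2$ is supported by $A$ with $P|\delta_2|=o_P(a)$. Subtracting the two systems of likelihood equations gives
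$$
\Pi(\delta_1+\delta_2)=-\sqrt p\,P(\tilde f\1_A)\,t_1 .
$$
By (B1), $\|\Pi\delta_2\|=o_P(\sqrt p\,a)$. Since $\|\Pi\delta_1-v\|=o_P(1)\|v\|$, we obtain
\begin{equation}
\label{shift}
\|\sqrt n\,\delta_1+\beta t_1\|=o_P(\beta),\qquad\|v\|_\infty+\|\delta_1\|_\infty=O_P(pa).
\end{equation}

\emph{Step 2: the statistic is shifted.} We have $\tilde\Fb_n=\Fb_n-\sqrt nJ\delta_1-\sqrt nJ\delta_2$. The last term is uniformly $o_P(\beta/\sqrt p)$. Since $S=O_P(m)=O_P(\sqrt p\,\sigma)$, it changes $\int\tilde\Fb_n^2\,\dd\nu$ by $o_P(\sigma)$. By~(\ref{shift}), $n\int(J\delta_1)^2\dd\nu=\omega\sigma+o_P(\sigma)$.

The remaining cross term is at most $2\sqrt n\|\delta_1\|\|\Psi\|$, where $\Psi(y)=\int\1(y\le x)\Fb_n(x)\,\dd\nu(x)$. To bound $\Psi$, use $\Fb_n=B-D$ in the model $(P_\theta,V)$. The part due to $D$ is $o_P(\sqrt\sigma)$ by (R3). The integral of $\1(y\le\cdot)B$ against $P_\theta$ has second moment $O(\lambda_1)$. Against $P_{\theta_n}-P_\theta$, it is uniformly $o_P(\sqrt\sigma)$ by~(\ref{BDelta}). Against $\Pn-P_\theta$, it is a degenerate $V$-statistic with second moment $O(M/n)$. Thus $\|\Psi\|=o_P(\sqrt\sigma)$, and the cross term is $o_P(\sigma)$.

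For $S_n$, the integrator also changes from $\hat f$ to $\tilde f$. The part $\delta_1$ costs $O_P(pam)$. The part $\delta_2$ costs $o_P(a)$, since $|\tilde\Fb_n|\le2a\sqrt n$ on $A$. Both are $o_P(\sigma)$. By Lemma~\ref{core}(a), under $\tilde P_\theta$,
\begin{equation}
\label{shifted}
(\tilde S-m_\theta)/\sigma\quad\text{converges in law to}\quad\gamma+\omega .
\end{equation}

\emph{Step 3: the multiplier replicates are not shifted.} Take $\theta=0$. At the data points $\tilde t=t$, so $\hat I$ and the coefficient of MPR are unchanged. Both fitted laws give their sufficient statistic the mean $\bar t$. By~(\ref{shift}), the gradients of the two c.d.f.s differ by $O_P(\sqrt p\,a)$ uniformly. Likewise, the two information matrices differ by $O_P(pa)$ in operator norm. As $\sup_x|b_x|=O_P(1)$, all three tests have
$$
\sup_x|\tilde b_x-b_x|=O_P(pa)=o_P(\sqrt\sigma).
$$
The conditional variance of the process in~(\ref{rep}) is uniformly $O_P(1)$, and its $\nu$-integral is $O_P(m)$. Changing the integrator therefore costs $O_P(pam+a)=o_P(\sigma)$. By Lemma~\ref{core}(c) and $W=o(n\sigma)$, the three critical values are $m+\sigma z_\alpha+o_P(\sigma)$. By~(\ref{shifted}), the three levels tend to $1-\Phi(z_\alpha-\omega)$.

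\emph{Step 4: the parametric bootstrap reproduces the shift.} Since $p|\tilde\theta_n|^2=o_P(1)$, (\ref{shifted}) applies conditionally with $\theta=\tilde\theta_n$. The base law $P_{\tilde\theta_n}$ has density proportional to $\hat fe^v$. Lemma~\ref{change}, (\ref{shift}) and Lemma~\ref{core}(b) give
$$
m_{\tilde\theta_n}=m_{\theta_n}+O_P(pam)=m+o_P(\sigma).
$$
The critical value of PB is thus $m+\sigma(\omega+z_\alpha)+o_P(\sigma)$, and its level tends to $\alpha$.

These conclusions hold for every fixed $\omega$. Letting $\omega\to\infty$ sufficiently slowly proves~(ii).
\end{proof}

\end{document}
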